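# A Short Primal Proof for Learning-Augmented Online Convex Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-augmented algorithm receives advice of unknown quality. It should profit from good advice and withstand bad advice. The main theorem of Grigorescu, Lin, and Song (AISTATS 2025) states that online covering with a convex objective admits an $O(\frac1{1-\lambda})$-consistent and $O((p\log\frac d\lambda)^p)$-robust algorithm. Here $p$ is the growth exponent of the objective, $d$ is the row sparsity, and $\lambda$ is a confidence parameter.

We give a short, self-contained proof that uses no dual program. It consists of one integral estimate and one inequality derived from it by convexity. The resulting algorithm meets both guarantees for all $\lambda$ at once, with a consistency constant independent of $p$.

## 1 Introduction

An online algorithm commits to decisions before seeing its whole input, and is compared with the best solution in hindsight. Predictions can narrow the gap between the two. An algorithm that uses them is *consistent* if it costs little more than feasible advice, and *robust* if it remains competitive whatever the advice.

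**Online covering problems.** Bamas, Maggiori, and Svensson [BMS20] brought advice into the online primal-dual method, and [GLS+22] extended their approach to covering linear programs. Grigorescu, Lin, and Song [GLS25] treat convex objectives, building on the advice-free algorithm of [BCG+14, ABC+16]. Their robustness proof constructs a solution to a Fenchel dual. It lowers some dual variables to preserve feasibility, controls that decrease through bounds on the primal variables, and invokes growth estimates for the conjugate function. A separate charging argument addresses consistency.

**Our contributions at a glance.** We prove the same theorem by comparing an algorithm directly with an optimal solution. The dual program, its decreasing variables, and the conjugate function all disappear. The update rule does not test whether the advice satisfies a row, and consistency follows from the definition of the algorithm.

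**Organization.** Section 1.1 gives the model, Section 1.2 describes the result, and Section 1.3 credits earlier ideas. Section 2 contains the algorithm and the proof. Section 3 gives an application, and Section 4 concludes.

### 1.1 Preliminaries

Vectors are compared coordinatewise, *monotone* means non-decreasing, and $e_j$ is the $j$-th unit vector.

**Online convex covering.** The problem is
$$\min f(x)\ \text{ over } x\in\mathbb R^n_{\ge0}\ \text{ subject to } Ax\ge\mathbf 1. \tag{1}$$
Each row $A_t=(a_{tj})_j$ is non-negative and has between $1$ and $d$ non-zero entries. As in [GLS25], $f$ is convex, monotone, and differentiable, $f(\mathbf 0)=0$, the gradient $\nabla f$ is monotone, and
$$p:=\sup_x \frac{\langle x,\nabla f(x)\rangle}{f(x)}<\infty.$$
Convexity gives $p\ge1$.

The algorithm is given $f$ (hence $p$), the bound $d$, and an advice vector $x'\in\mathbb R^n_{\ge 0}$, which may be infeasible. In round $t$ it sees $A_t$ and must achieve $A_tx\ge1$ without decreasing any variable. We write $\bar x$ for its final solution, $x^*$ for an optimal solution, and $\mathsf{OPT}=f(x^*)$.

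**Fact 1.1.** *For all $u,v\ge\mathbf 0$ and $s\ge1$,*
$$f(su)\le s^pf(u), \tag{2}$$
$$\langle\nabla f(u),v\rangle\le f(v)+(p-1)f(u). \tag{3}$$

*Proof.* By the definition of $p$, the function $s\mapsto s^{-p}f(su)$ has non-positive derivative, which gives (2). For (3), add $\langle\nabla f(u),v-u\rangle\le f(v)-f(u)$ and $\langle\nabla f(u),u\rangle\le pf(u)$. ∎

**Free variables.** Suppose $f(se_j)=0$ for some $s>0$, and hence, by (2), for all larger $s$. Taking $v=se_j$ in (3) and letting $s\to\infty$ shows that $\nabla_jf\equiv0$. Any row containing $x_j$ can then be satisfied at no cost, so we discard such variables and rows.

We may therefore assume that $f(u)>0$ for $u\ne\mathbf 0$. It follows that $\nabla_jf(u)\ge\nabla_jf(u_je_j)\ge f(u_je_j)/u_j>0$ whenever $u_j>0$.

### 1.2 Our Contributions

**Theorem 1.2** (Informal). *Problem (1) admits an online algorithm with advice that is $4$-consistent and $(O(p\log(1+d)))^p$-robust. It needs no confidence parameter.*

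The formal version is Theorem 2.1. Corollary 2.4 deduces the main theorem of [GLS25], including its clause for infeasible advice.

The algorithm builds its own solution $z$ and, at some point, adds $x'$ to it. The difficulty is that a cheap $z$ can make $x'+z$ expensive. For $f(x)=\|x\|_1^p$, constant consistency forces the addition while $\|z\|_1=O(\|x'\|_1/p)$. If we know only that $z$ is competitive, adding $x'$ so early loses a factor of about $p^p$ in the robustness bound.

We avoid this loss by charging each variable for its effect on both $f(z)$ and $f(x'+z)$. Growth in either quantity then certifies a lower bound on $\mathsf{OPT}$.

### 1.3 Additional Prior Works

**Learning-augmented algorithms.** For linear objectives, a simple switching rule between the advice and a classical algorithm appears in the arXiv version of [GLS+22], where it is attributed to Roie Levin. Our algorithm becomes a rule of this kind when $f$ is linear. Its geometric phases are a form of the standard guess-and-double technique.

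**Online convex covering.** Our update rule is that of [BCG+14, ABC+16], with a different vector in place of $\nabla f$. Azar, Cohen, and Panigrahi [ACP14] start from a small positive vector and apply the tangent inequality at a multiple of $x^*$. We use both devices. Their competitive ratio depends on the magnitudes of the coefficients.

**Analyses without duality.** Lemma 2.2 adapts the logarithmic potential that Anand, Ge, Kumar, and Panigrahi [AGKP22] use for linear covering with multiple predictions; see also [BGMN19]. Kesselheim, Molinaro, Patton, and Singla avoid the primal-dual method for integral set cover with convex objectives [KMPS25] and for fractional set cover with norm objectives [KMPS26]. Those results do not involve advice.

To our knowledge, the two-term prices and the phase rule below are new. The proof does not rely on any result from these papers.

## 2 A Primal Framework for Online Convex Covering

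Fix a constant $b>1$; the reader may take $b=2$. The algorithm maintains a vector $z$ and a scale $\theta\in\{\dots,b^{-2},b^{-1},1\}$, both non-decreasing. Its current solution is
$$x=\begin{cases}z&\text{if }\theta<1,\\ x'+z&\text{if }\theta=1.\end{cases}$$

A *phase* is a period during which $\theta$ is constant. Let $G:=f(x'+z)$, and let $G_0$ be the value of $G$ at the start of the current phase. The *price vector* is
$$c:=\nabla f(z)+\theta^{p-1}\nabla f(x'+z).$$

The first row forces $x^*_j\ge1/(da_{1j})$ for some $j$ in its support. Thus
$$\ell:=\min_{j:\,a_{1j}>0}f\!\left(\frac{e_j}{da_{1j}}\right)$$
satisfies $0<\ell\le\mathsf{OPT}$. When this row arrives, we choose a strictly positive starting vector $z=z^0$, and then a starting scale $\theta<1$, small enough that
$$pf(z^0)\le\ell,\qquad f(x'+z^0)\le f(x')+\ell/8,\qquad \theta^pf(x'+z^0)\le\ell. \tag{4}$$
We set $G_0=f(x'+z^0)$. Every row, including the first, is processed in continuous time $\tau$ as follows. A dot denotes the derivative in $\tau$.

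> **Algorithm 1.** Online convex covering with advice, round $t$.
>
> **While** $A_tx<1$:
>
> 1. Increase each $z_j$ with $a_{tj}>0$ at rate $\dot z_j=\dfrac{a_{tj}z_j+1/d}{c_j}$.
> 2. Whenever $(1-\theta)G=G_0$, begin a new phase: set $\theta\gets b\theta$ and $G_0\gets G$.

Since $G_0>0$, the test in line 2 never succeeds when $\theta=1$. Hence $\theta\le1$ throughout, and there are finitely many phases.

On the open orthant the prices are positive, and they are continuous in $z$ because $f$ is convex and differentiable. The differential equation therefore has a solution, and any solution will do. While a row is unsatisfied, $z$ stays in a compact subset of that orthant. The rates are thus bounded above and away from zero, and the round ends. So $x$ is monotone and satisfies every row processed.

**Theorem 2.1.** *For every advice $x'$, Algorithm 1 produces a feasible solution with*
$$f(\bar x)\le 6p\,\bigl(4bp\ln(1+2d)\bigr)^p\,\mathsf{OPT}.$$
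*If $Ax'\ge\mathbf 1$, then also $f(\bar x)\le C_bf(x')$, where*
$$C_b:=\frac98\prod_{k\ge1}\frac1{1-b^{-k}}<\infty.$$
*In particular, $C_2\le4$.*

**Robustness.** Put $K:=4\ln(1+2d)$ and $W:=(pK)^p\,\mathsf{OPT}$, so that $\ell\le W$. We first compare the total price paid with the current price of $x^*$.

**Lemma 2.2.** *At every time $T$,*
$$\int_0^T\langle c,\dot z\rangle\,d\tau\le K\,\langle c(T),x^*\rangle.$$

*Proof.* Consider a moment at which row $t$ is being processed. Then $A_tz\le1$, so $\langle c,\dot z\rangle\le A_tz+1\le2$. The integral is therefore at most $2T$, and it remains to bound $T$.

At the same moment, let $J:=\{j:z_j<2x_j^*\}$ and $w_j:=\min\{1,a_{tj}x_j^*\}$. The indices outside $J$ contribute at most $A_tz/2\le1/2$ to $A_tx^*\ge1$. Hence $\sum_{j\in J}a_{tj}x_j^*\ge1/2$, and so $\sum_{j\in J}w_j\ge1/2$.

For $j\in J$ with $a_{tj}>0$,
$$w_j\,(z_j+x_j^*/d)\le x_j^*\,(a_{tj}z_j+1/d)=x_j^*\,c_j\dot z_j\le x_j^*\,c_j(T)\,\dot z_j.$$
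The last step holds because $z$, $\theta$, and $\nabla f$ are monotone, so prices never fall. Since $w_j=0$ when $a_{tj}=0$, we obtain
$$\frac12\le\sum_{j:\ z_j<2x_j^*}c_j(T)\,x_j^*\,\frac{\dot z_j}{z_j+x_j^*/d}.$$
The coefficients of the row no longer appear. Integrating over $[0,T]$ gives
$$\frac T2\le\sum_{j:\ x_j^*>0}c_j(T)\,x_j^*\int_0^{2x_j^*}\frac{\mathrm ds}{s+x_j^*/d}=\ln(1+2d)\,\langle c(T),x^*\rangle.\qquad\blacksquare$$

Convexity turns this bound on prices into a bound on costs.

**Lemma 2.3.** *At all times,*
$$f(z)+\theta^pG\le 3W+p\,\theta^{p-1}\bigl[G_0-(1-\theta)G\bigr]. \tag{5}$$

*Proof.* By the chain rule, $\langle c,\dot z\rangle=\frac{d}{d\tau}f(z)+\theta^{p-1}\dot G$. The second term is non-negative, so we may drop its contribution from earlier phases. Lemma 2.2 then gives
$$f(z)-f(z^0)+\theta^{p-1}(G-G_0)\le K\langle c,x^*\rangle. \tag{6}$$
Let $v:=pKx^*$. Applying (3) and then (2),
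$$
\begin{aligned}
pK\langle c,x^*\rangle
&=\langle\nabla f(z),v\rangle+\theta^p\langle\nabla f(x'+z),v/\theta\rangle\\
&\le f(v)+\theta^pf(v/\theta)+(p-1)\bigl(f(z)+\theta^pG\bigr)\\
&\le 2W+(p-1)\bigl(f(z)+\theta^pG\bigr).
\end{aligned}
$$
Multiply (6) by $p$ and use $pf(z^0)\le W$ to get
$$pf(z)+p\,\theta^{p-1}(G-G_0)\le3W+(p-1)\bigl(f(z)+\theta^pG\bigr).$$
This rearranges to (5). ∎

A phase ends exactly when the bracket in (5) vanishes, and at that moment $\theta^pG\le3W$. The next phase therefore satisfies
$$\theta^pG_0\le3b^pW.$$
By (4), so does the first phase.

Since $G\ge G_0$, the bracket in (5) is always at most $\theta G_0$. The current cost $f(x)$ equals $f(z)$ if $\theta<1$, and equals $\theta^pG$ if $\theta=1$. In both cases,
$$f(x)\le f(z)+\theta^pG\le3W+p\,\theta^pG_0\le6pb^pW,$$
which is the first bound of Theorem 2.1.

**Consistency.** Suppose $x'$ is feasible. Once $\theta=1$ we have $x\ge x'$, so $z$ never moves again. Each earlier phase multiplies $G$ by at most $1/(1-\theta)$. Initially $G\le\frac98f(x')$, by (4) and $\ell\le\mathsf{OPT}\le f(x')$. Hence at the end
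$$f(\bar x)\le G\le C_bf(x').$$
The product defining $C_b$ converges because $\sum_kb^{-k}$ does. For $b=2$,
$$\prod_{k\ge1}(1-2^{-k})\ge\frac12\cdot\frac34\cdot\Bigl(1-\sum_{k\ge3}2^{-k}\Bigr)=\frac9{32},$$
so $C_2\le4$. This completes the proof of Theorem 2.1. ∎

### 2.1 Recovering the theorem of [GLS25]

In [GLS25, Lemma 3.7], the notation $O((p\log\frac d\lambda)^p)$ stands for
$$R(\lambda):=\bigl(4p\ln(1+2d^2/\lambda)\bigr)^p,$$
and $O((p\log d)^p)$ stands for $R(1)$. We recover these bounds without enlarging the constant inside the $p$-th power.

**Corollary 2.4** ([GLS25, Theorem 3.2]). *There is an online algorithm for (1) with advice $x'$ such that, for every $\lambda\in[0,1]$,*
$$f(\bar x)\le\min\left\{O\!\left(\tfrac1{1-\lambda}\right)f(x')+O(R(1))\,\mathsf{OPT},\ \ O(R(\lambda))\,\mathsf{OPT}\right\}.$$
*If $x'$ is feasible, then also $f(\bar x)\le O(\frac1{1-\lambda})f(x')$. All hidden constants are absolute, and a bound with a zero denominator is read as infinite.*

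*Proof.* Since $R(1)\le R(\lambda)$ and $1\le\frac1{1-\lambda}$, it suffices to be $O(1)$-consistent and $O(R(1))$-robust. If $d=1$, each row is a lower bound on one variable, and maintaining the smallest feasible vector is optimal.

For $d\ge2$ we have $(1+2d)^4\le(1+2d^2)^3$. This reads $625\le729$ at $d=2$, and follows from $(7d/3)^4\le8d^6$ for $d\ge3$. Theorem 2.1 with $b=5/4$ then gives constant consistency and robustness
$$6p\,\bigl(5p\ln(1+2d)\bigr)^p\le6p\left(\tfrac{15}{16}\right)^pR(1)\le35\,R(1).\qquad\blacksquare$$

**Remark 2.5.** A consistency constant independent of $p$ requires changing Algorithm 2 of [GLS25]. Take $f(x)=(x_1+x_2)^p$, the single row $x_1+x_2/2\ge1$, the feasible advice $x'=(1,0)$, and $\lambda=1/2$.

That algorithm raises $x_1$ and $x_2$ at rates in the ratio $(x_1+\frac34):(\frac{x_2}2+\frac14)$, so $x_1\le7x_2$ throughout. It stops with $x_2\ge2/15$ and $x_1+x_2=1+x_2/2\ge16/15$. Its cost is thus at least $(16/15)^p$, while $f(x')=1$.

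The proof of [GLS25, Lemma 3.9] charges to $f(x')$ the cost of raising variables that are still below their advised values. That charge is valid for separable $f$, but not in general. The theorem asserts only that some algorithm exists, and Corollary 2.4 confirms it as stated.

## 3 Applications

**Online mixed covering and packing.** Here the objective is $\|Bx\|_q$, for a given non-negative matrix $B$ and $1\le q<\infty$. The function $f(x)=\|Bx\|_q^q$ satisfies our assumptions with $p=q$. Apply Theorem 2.1 with $b=2$, take $q$-th roots, and use $(6q)^{1/q}\le6$. This gives the following form of the application in [GLS25, Section 5.2].

**Corollary 3.1.** *Online mixed covering and packing admits a $4^{1/q}$-consistent and $48q\ln(1+2d)$-robust algorithm.*

## 4 Conclusion

Constant consistency in online convex covering is compatible with robustness of the same order as the advice-free bound of [ABC+16], and proving this requires no duality. Our algorithm uses the whole advice vector from the start, as the model allows. A natural question is whether an equally short argument works when the advice is revealed along with the rows.

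## References

[ABC+16] Y. Azar, N. Buchbinder, T-H. H. Chan, S. Chen, I. R. Cohen, A. Gupta, Z. Huang, N. Kang, V. Nagarajan, J. Naor, and D. Panigrahi. Online algorithms for covering and packing problems with convex objectives. FOCS 2016.

[ACP14] Y. Azar, I. R. Cohen, and D. Panigrahi. Online covering with convex objectives and applications. arXiv:1412.3507.

[AGKP22] K. Anand, R. Ge, A. Kumar, and D. Panigrahi. Online algorithms with multiple predictions. ICML 2022. arXiv:2205.03921.

[BCG+14] N. Buchbinder, S. Chen, A. Gupta, V. Nagarajan, and J. Naor. Online packing and covering framework with convex objectives. arXiv:1412.8347.

[BGMN19] N. Buchbinder, A. Gupta, M. Molinaro, and J. Naor. $k$-servers with a smile: Online algorithms via projections. SODA 2019. arXiv:1810.07508.

[BMS20] É. Bamas, A. Maggiori, and O. Svensson. The primal-dual method for learning augmented algorithms. NeurIPS 2020. arXiv:2010.11632.

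[GLS+22] E. Grigorescu, Y.-S. Lin, S. Silwal, M. Song, and S. Zhou. Learning-augmented algorithms for online linear and semidefinite programming. NeurIPS 2022. arXiv:2209.10614.

[GLS25] E. Grigorescu, Y.-S. Lin, and M. Song. Learning-augmented algorithms for online concave packing and convex covering problems. AISTATS 2025, PMLR 258:1072–1080. Numbering and Remark 2.5 refer to the November 2024 version, arXiv:2411.08332.

[KMPS25] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Integral online algorithms for set cover and load balancing with convex objectives. FOCS 2025. arXiv:2508.18383.

[KMPS26] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616.
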